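# Probability-Maximizing Change Detection: Minimax Optimality for Every Window up to a Universal Run-Length Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the largest probability with which a change can be detected within $\xi$ observations when the average run length (ARL) to false alarm is at least $\varepsilon$. Tajer and Heydari solved this problem for a survival-weighted average criterion, using the truncated Shiryaev–Roberts (TSR) statistic. For the Pollak- and Lorden-type criteria with $\xi\ge2$, they obtained an upper bound and proved asymptotic optimality for windows so long that the success probability tends to one.

We show that their upper bound is attained up to an **absolute constant** factor in the ARL. We construct a rule with ARL at least $\varepsilon$ whose success probability, for the worst onset and the worst history, is at least the optimal average success probability at ARL $C\varepsilon$. The result is non-asymptotic and needs no moment condition, and $C$ does not depend on the distributions, the window, or the ARL. Necessarily $C\ge e$. The constant-boundary TSR rule has no such guarantee. It does always attain half of the average optimum, and this fraction is sharp.

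## 1. Introduction

Quickest change detection traditionally ranks stopping rules by their expected delay [1, 2]. In the probability-maximizing formulation, which goes back to Bojdecki [3], an alarm counts only if it is raised within $\xi$ observations of the change. For $\xi=1$, the Shewhart test is minimax under an ARL constraint [4, 5].

The closest work is that of Tajer and Heydari [6], who treat general $\xi$. Their Theorem 3 shows that a TSR rule with a state-dependent boundary maximizes a survival-weighted average of the success probabilities. The optimal value $\mathcal P_{\rm A}(\varepsilon)$ bounds the single-episode minimax values $\mathcal P_{\rm P}(\varepsilon)$ and $\mathcal P_{\rm L}(\varepsilon)$ from above. Their Theorem 6 shows that a constant boundary is asymptotically minimax if the log-likelihood ratio is integrable and

$$\limsup_{\varepsilon\to\infty}\frac{\log\varepsilon}{\xi_\varepsilon}<{\sf D}_{\rm KL}(F_1\|F_0).\tag{1}$$

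Under (1), the success probability tends to its trivial upper bound of one. Their theorem therefore does not cover shorter windows, and it does not compare the miss probability with the best possible one. This paper strengthens these results in two directions.

1. **A minimax guarantee for every window.** We construct a rule that requires no dynamic programming and shows that
$$\mathcal P_{\rm A}(C\varepsilon)\le\mathcal P_{\rm L}(\varepsilon)\le\mathcal P_{\rm P}(\varepsilon)\le\mathcal P_{\rm A}(\varepsilon)$$
for an absolute constant $C$. No probability is lost in the first inequality, so it is informative whether success is rare, moderately likely, or nearly certain.

2. **The cost of a constant boundary.** Under the average criterion, dropping the state dependence costs at most a factor of two, and this is sharp. Under the minimax criteria, no universal factor in the ARL compensates for using a constant boundary. Additive asymptotic optimality, however, holds without (1) and without integrability, provided the post-change likelihood ratio is not constant.

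Several other strands of work are related. Window-limited CuSum and moving-average rules for transient changes are studied in [7, 8], and one of our two statistics is a window-limited CuSum with variable thresholds, as in [7]. An optimal rule for geometrically distributed durations under a local false-alarm constraint is given in [9]. Order-optimal high-probability delays over a finite horizon are obtained in [10], and Pollak's expected-delay problem is characterized at finite ARL in [11]. We know of no earlier distribution-free equivalence of the three finite-window criteria.

Our accounting of windows resembles the Bahncard problem of online algorithms [12]. The factor of two uses the threshold-plus-surplus decomposition from prophet inequalities [13].

Section 2 gives the model and the statistics. Section 3 constructs the rule and proves the main theorem. Section 4 derives the minimax consequences and analyzes constant boundaries, and Section 5 concludes.

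## 2. Observation Model and Probability-Maximizing Formulation

### 2.1 Observation and Change-Episode Model

We use the model of [6]. The observations $X_1,X_2,\dots$ are independent, with law $F_1$ during $s$ episodes and law $F_0$ otherwise. Episode $i$ starts at time $\gamma_i$ and lasts at least $\xi$ observations. Consecutive episodes are separated by at least one nominal observation. The set of such configurations is $\Theta_s(\xi)$.

We assume only that $F_1\ll F_0$ and $F_1\ne F_0$. Under $\mathbb P_\infty$ all observations have law $F_0$, and under $\mathbb P_1$ all have law $F_1$. Under $\mathbb P_\gamma^\xi$ there is a single episode, starting at $\gamma$. Define

$$\ell_t=\frac{dF_1}{dF_0}(X_t),\qquad \Lambda_{g,t}=\prod_{i=g}^t\ell_i,\qquad \Lambda_t=\Lambda_{t-\xi+1,t}.$$

We call $[t-\xi+1,t]$ *window $t$*, and $\Lambda_t$ its *mass*.

### 2.2 Minimax and Average Criteria

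Stopping times may use independent randomization. The Pollak- and Lorden-type criteria are

$$\mathcal L_{\rm P}(\sigma)=\inf_{\theta\in\Theta_s(\xi)}\sum_{i=1}^s\mathbb P_\theta(\sigma<\gamma_i+\xi\mid\sigma\ge\gamma_i),$$

$$\mathcal L_{\rm L}(\sigma)=\inf_{\theta\in\Theta_s(\xi)}\sum_{i=1}^s\operatorname{ess\,inf}\,\mathbb P_\theta(\sigma<\gamma_i+\xi\mid X_1,\dots,X_{\gamma_i-1},\ \sigma\ge\gamma_i).$$

As in [5], a success probability conditioned on a null event is set to one. If $\xi>\varepsilon$, the rule $\sigma\equiv\xi$ is then optimal, so we assume $1\le\xi\le\varepsilon$.

The TSR statistic is $W_t=\sum_{g=\max(1,t-\xi+1)}^t\Lambda_{g,t}$, with $W_0=0$. For $0<\mathbb E_\infty[\sigma]<\infty$, the average criterion is

$$\mathcal A_\xi(\sigma)=\frac{\sum_{\gamma\ge1}\mathbb P_\gamma^\xi(\gamma\le\sigma<\gamma+\xi)}{\mathbb E_\infty[\sigma]}=\frac{\mathbb E_\infty[W_\sigma]}{\mathbb E_\infty[\sigma]}.\tag{2}$$

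The second equality is [6, Lemma 1]. This criterion averages the conditional success probabilities with the survival weights $\mathbb P_\infty(\sigma\ge\gamma)/\mathbb E_\infty[\sigma]$.

The suprema of the three criteria subject to $\mathbb E_\infty[\sigma]\ge\varepsilon$ are denoted by $\mathcal P_{\rm P}(\varepsilon)$, $\mathcal P_{\rm L}(\varepsilon)$, and $\mathcal P_{\rm A}(\varepsilon)$. The constant-boundary rule is $\tau^{\rm c}_A=\inf\{t:W_t\ge A\}$. It satisfies $\mathbb E_\infty[\tau_A^{\rm c}]\ge A$ [6, Lemma 11].

### 2.3 Median and Scan Statistics

For calibration and analysis, we extend the nominal sequence to all integer times. Let $\mathcal G_t$ be generated by the observations and the randomization available up to time $t$.

An alarm at time $t$ lies in windows $t,\dots,t+\xi-1$, whose total mass is

$$T_t=\sum_{u=t}^{t+\xi-1}\Lambda_u .$$

For $t\ge\xi$ we have $W_t=\mathbb E_\infty[T_t\mid\mathcal G_t]$. Our first statistic replaces this conditional mean by a conditional median.

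**Definition 1 (Median statistic).** $M_t=\min\{y\ge0:\mathbb P_\infty(T_t\le y\mid\mathcal G_t)\ge1/2\}$.

This statistic depends only on the observations in window $t$.

The second statistic involves the time scale on which the nominal log-likelihood walk is nearly linear. The function $x\mapsto\mathbb E_\infty\min\{(\log\ell_1-x)^2,1\}$ is continuous, is somewhere below one, and tends to one at $\pm\infty$. Let $a$ be a minimizer and $v$ the minimum. Since $F_1\ne F_0$, we have $v>0$. With $\eta_i=e^{-a}\ell_i$,

$$\mathbb P_\infty\big(e^{-1}\le\eta_1\cdots\eta_k\le e\ \text{ for all }k\le N\big)\ge1-Nv.\tag{3}$$

To see this, let $E=\{|\log\eta_1|<1\}$. The point $a$ also minimizes $\mathbb E_\infty[(\log\ell_1-x)^2;E]+\mathbb P_\infty(E^c)$, so $\mathbb E_\infty[\log\eta_1;E]=0$. A union bound for the large increments and Kolmogorov's inequality for the truncated increments give (3).

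Set

$$n=\lceil\xi/2\rceil,\qquad m=\min\big\{n,\ \max(1,\lfloor1/(6v)\rfloor)\big\}.$$

Then $mv\le1/6$ if $m\ge2$, and $mv\ge1/12$ if $m<n$.

**Definition 2 (Scan statistic).** For $0\le j<m$, let $Z_{t,j}=e^{aj}\Lambda_{t-\xi+1+j,\,t}$. The *score* of the segment $[t-\xi+1+j,t]$ is $(j+1)Z_{t,j}$. Define

$$U_t=\max_{0\le j<m}(j+1)Z_{t,j},\qquad V_t=\sum_{0\le j<m}Z_{t,j}.$$

The factor $j+1$ counts the windows that contain the segment. The sum $V_t$ is used only in the analysis. We write $M^*$, $U^*$, and $V^*$ for the maxima of these statistics over $1\le t\le n$.

## 3. Probability-Maximizing Detection: Arbitrary Admissible Window

Both statistics are calibrated to the level $r=n/(4\varepsilon+2n)$. Let $B\ge0$ and $b\ge0$ be the smallest numbers such that

$$\mathbb P_\infty(M^*>B)\le r,\qquad \mathbb P_\infty(U^*>b)\le r .$$

Then $\mathbb P_\infty(M^*\ge B)\ge r$ and $\mathbb P_\infty(U^*\ge b)\ge r$.

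A segment ending at time $t$ is *flagged* if its score exceeds $b$, or if its score equals $b$ and an independent coin tossed at time $t$ shows heads. By continuity, the bias of the coins can be chosen so that

$$\mathbb P_\infty(\text{a flagged segment ends in }[1,n])=r.$$

The proposed rule is

$$\tau^\star=\inf\big\{t\ge1:\ (t\ge\xi\text{ and }M_t>B)\ \text{ or }\ [1,t]\text{ contains a flagged segment}\big\}.\tag{4}$$

Window $u$ is *covered* if $M_u>B$ or if it contains a flagged segment. Let $\phi_u$ be the indicator of this event. It depends only on the observations and coins in window $u$. Define

$$p=\mathbb P_1(\phi_\xi=1)=\mathbb E_\infty[\Lambda_u\phi_u].$$

The analysis has three steps:

1. we write the advantage of $\tau^\star$ over any competitor as a gain minus a loss;
2. we bound the loss by $2B$; and
3. we show that the gain accumulates at a rate of at least an absolute constant times $B/\varepsilon$.

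**Lemma 1 (Feasibility and worst-case success).** *We have $\varepsilon\le\mathbb E_\infty[\tau^\star]<\infty$, and $\mathcal L_{\rm L}(\tau^\star)\ge sp$ for every $s\ge1$.*

*Proof.* See Appendix A. ∎

**Lemma 2 (Comparison identity).** *If $0<\mathbb E_\infty[\sigma]<\infty$, then*

$$\mathbb E_\infty[\sigma]\,\big(p-\mathcal A_\xi(\sigma)\big)=\mathbb E_\infty\sum_{\xi\le u<\sigma}\Lambda_u\phi_u\ -\ \mathbb E_\infty\sum_{\max(\xi,\sigma)\le u<\sigma+\xi}\Lambda_u(1-\phi_u).\tag{5}$$

*Proof.* See Appendix B. ∎

The median statistic is chosen to control the last term of (5).

**Lemma 3 (Mass below a level).** *For every $t$ and every $y\ge0$,*

$$\mathbb E_\infty\Big[\sum_{u=t}^{t+\xi-1}\Lambda_u\mathbf 1\{M_u\le y\}\,\Big|\,\mathcal G_t\Big]\le2y,\qquad \mathbb E_\infty\Big[\sum_{u=t}^{t+m-1}\Lambda_u\mathbf 1\{V_u\le y\}\,\Big|\,\mathcal G_t\Big]\le2ey .$$

*Proof.* See Appendix C. ∎

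The gain is harder to bound. A large median may come from distant windows, in which case random fluctuation is likely to produce a much larger median later. Otherwise it comes from nearby windows, and some $V_u$ is likely to be large.

**Lemma 4 (Near or distant mass).** *There is an absolute constant $\kappa\in(0,1)$ such that, for every $y>0$,*

$$\mathbb P_\infty(M^*\ge y)\le24\big[\mathbb P_\infty(M^*>16y)+\mathbb P_\infty(V^*>\kappa y)\big].$$

*Proof.* See Appendix D. ∎

On a given path, $V_t/U_t$ can be of order $\log m$. The next inequality removes this logarithm in distribution, which is what makes the final constant independent of the model.

**Lemma 5 (Sums versus maxima).** *For every $y>0$,*
$$\mathbb P_\infty(V^*>800y)\le28\,\mathbb P_\infty(U^*>y).$$

*Proof.* See Appendix E. ∎

**Lemma 6 (Covered mass).** *There are absolute constants $c_1,c_2\in(0,1)$ such that*

$$\mathbb P_\infty\Big(\sum_{u=1}^{3n}\Lambda_u\phi_u\ge c_2B\Big)\ge c_1r .$$

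*Proof.* See Appendix F. ∎

These lemmas yield the main result.

**Theorem 1 (Optimality up to a universal ARL factor).** *There is an absolute constant $C$ with the following property. For all distinct $F_1\ll F_0$, all $1\le\xi\le\varepsilon$, and all $s\ge1$, the rule (4) satisfies $\varepsilon\le\mathbb E_\infty[\tau^\star]<\infty$ and*

$$\mathcal L_{\rm P}(\tau^\star)\ \ge\ \mathcal L_{\rm L}(\tau^\star)\ \ge\ sp\ \ge\ s\,\mathcal P_{\rm A}(C\varepsilon).$$

*Proof.* Take $C=30(1+2/c_2)/c_1$. By Lemma 1, it suffices to show that $\mathcal A_\xi(\sigma)\le p$ whenever $C\varepsilon\le\mathbb E_\infty[\sigma]<\infty$.

Since $1-\phi_u\le\mathbf 1\{M_u\le B\}$, Lemma 3 applied on each event $\{\sigma=t\}$ bounds the last expectation in (5) by $2B$.

For the first expectation, divide time into consecutive blocks of length $5n$. Let $\chi_k$ indicate that the sum of $\Lambda_u\phi_u$ over the last $3n$ times of block $k$ is at least $c_2B$. Because $\xi\le2n$, the variable $\chi_k$ depends only on block $k$. By Lemma 6, its mean is at least $c_1r$.

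Let $\nu=\lceil\sigma/(5n)\rceil$. The event $\{\nu\ge k\}$ is independent of block $k$, and every block $k<\nu$ ends before $\sigma$. Wald's identity gives

$$\mathbb E_\infty\sum_{\xi\le u<\sigma}\Lambda_u\phi_u\ \ge\ c_2B\Big(\mathbb E_\infty\sum_{k\le\nu}\chi_k-1\Big)\ \ge\ c_2B\Big(\frac{c_1r\,\mathbb E_\infty[\sigma]}{5n}-1\Big).$$

Since $n\le\varepsilon$, we have $r/n\ge1/(6\varepsilon)$. The right side is therefore at least $c_2B(c_1C/30-1)=2B$, and (5) is nonnegative. ∎

**Computation.** Given $\mathcal G_t$, the variable $T_t$ equals $H_0$ in the backward recursion
$$H_\xi=0,\qquad H_j=\Lambda_{t-\xi+1+j,t}+\ell_{t+j+1}H_{j+1}.$$
Deciding whether $M_t>B$ thus takes $\xi$ operations on one-dimensional distributions at each time. No value function on a $(\xi-1)$-dimensional state space is needed.

## 4. Minimax Guarantees and Constant-Boundary Procedures

Theorem 1 yields a direct comparison with the minimax values.

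**Corollary 1 (Finite-sample minimax guarantees).**

1. *For $s=1$,*
$$\frac{\mathcal P_{\rm A}(\varepsilon)}{C}\le\mathcal P_{\rm A}(C\varepsilon)\le\mathcal L_{\rm L}(\tau^\star)\le\mathcal P_{\rm L}(\varepsilon)\le\mathcal P_{\rm P}(\varepsilon)\le\mathcal P_{\rm A}(\varepsilon).$$
2. *If $F_0$ and $F_1$ are mutually absolutely continuous, then $\mathcal L_{\rm L}(\tau^\star)\ge\mathcal P_{\rm L}\big(s(C+2)\varepsilon\big)$ for every $s\ge1$.*

*Proof.* See Appendix G. ∎

If $\mathbb P_1(\Lambda_\xi\ge C\varepsilon)>0$, the rule $\tau^{\rm c}_{C\varepsilon}$ has finite mean and succeeds with at least this probability at every onset. Hence Theorem 1 gives

$$p\ge\mathbb P_1(\Lambda_\xi\ge C\varepsilon).\tag{6}$$

Under (1), the right side tends to one by the law of large numbers. Thus $\tau^\star$ has all the properties asserted in [6, Theorem 6]. The additive property extends to all windows.

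**Corollary 2 (No growth or moment condition).** *Suppose that $\ell_1$ is not almost surely constant under $F_1$. For every fixed $s\ge1$ and $Q\in\{{\rm L},{\rm P}\}$,*

$$\lim_{\varepsilon\to\infty}\ \sup_{1\le\xi\le\varepsilon}\big[\mathcal P_Q(\varepsilon)-\mathcal L_Q(\tau^\star)\big]=0 .$$

*The same holds with $\tau^{\rm c}_\varepsilon$ in place of $\tau^\star$.*

*Proof.* See Appendix H. ∎

Additive asymptotics therefore cannot distinguish the two rules. The next theorem describes the constant boundary at finite ARL.

**Theorem 2 (Cost of a constant boundary).** *Let $s=1$.*

1. *If $A>0$ and $\varepsilon=\mathbb E_\infty[\tau_A^{\rm c}]<\infty$, then $\mathcal A_\xi(\tau^{\rm c}_A)\ge\frac12\mathcal P_{\rm A}(\varepsilon)$. The constant $\frac12$ cannot be increased.*
2. *For every $C'\ge1$, there are $F_0,F_1,\xi,\varepsilon$ such that every constant-boundary rule with ARL at least $\varepsilon$ has $\mathcal L_{\rm P}(\tau^{\rm c}_A)<\mathcal P_{\rm L}(C'\varepsilon)$.*

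*Proof.* See Appendix I. ∎

Finally, some loss in the ARL is unavoidable for every rule.

**Theorem 3 (A factor is necessary).** *Let $s=1$. If $\mathcal P_{\rm L}(\varepsilon)\ge\mathcal P_{\rm A}(C\varepsilon)$ for all $F_0,F_1,\xi,\varepsilon$, then $C\ge e$.*

*Proof.* See Appendix J. ∎

## 5. Concluding Remarks

For a single episode, the average, Pollak-type, and Lorden-type problems have the same value up to an absolute factor in the ARL, and one rule attains this for all three. The rule is not claimed to be exactly minimax. The constant given by our proof exceeds $10^{10}$ and has not been optimized. Whether the best constant is $e$ remains open. For several episodes under the Pollak-type criterion, the lower bound of Theorem 1 holds at finite ARL, but our comparison with the minimax value is only asymptotic.

In the appendices, $\mathbb P$ and $\mathbb E$ without subscripts refer to $\mathbb P_\infty$.

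## Appendix A. Proof of Lemma 1

In any $n$ consecutive times, an alarm condition holds with probability at most $2r$. Hence $\mathbb P(\tau^\star\le kn)\le2rk$, and

$$\mathbb E[\tau^\star]\ge n\sum_{k\ge1}(1-2rk)^+\ge n\Big(\frac1{4r}-\frac12\Big)=\varepsilon.$$

The second inequality is the trapezoidal bound for a convex function. Disjoint blocks of length $3n$ contain flagged segments independently, each with probability at least $r$. The mean is therefore finite.

If $\tau^\star\ge\gamma_i$ and $\phi_{\gamma_i+\xi-1}=1$, then $\tau^\star<\gamma_i+\xi$. Under $\mathbb P_\theta$, the event $\{\phi_{\gamma_i+\xi-1}=1\}$ has probability $p$ and is independent of all observations and coins before $\gamma_i$. Each summand in $\mathcal L_{\rm L}(\tau^\star)$ is thus at least $p$. ∎

## Appendix B. Proof of Lemma 2

Fix $\gamma\ge1$ and put $u=\gamma+\xi-1$. A change of measure gives

$$\mathbb P_\gamma^\xi(\gamma\le\sigma<\gamma+\xi)=\mathbb E[\Lambda_u;\ \sigma\le u<\sigma+\xi].$$

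The event $\{\sigma\ge\gamma\}=\{u<\sigma+\xi\}$ is independent of window $u$, so

$$p\,\mathbb P(\sigma\ge\gamma)=\mathbb E[\Lambda_u\phi_u;\ u<\sigma+\xi].$$

Sum both identities over $\gamma$. Each sum is at most $\mathbb E[\sigma]<\infty$, and their difference is (5). ∎

## Appendix C. Proof of Lemma 3

On every path,
$$\sum_{u=t}^{t+\xi-1}\Lambda_u\mathbf 1\{T_u\le y\}\le y.$$
Indeed, if $u_0$ is the first index in this range with $T_{u_0}\le y$, then all contributing terms occur in $T_{u_0}$. By the definition of the median,
$$\mathbf 1\{M_u\le y\}\le2\,\mathbb P(T_u\le y\mid\mathcal G_u).$$
Multiplying by $\Lambda_u$, summing, and conditioning on $\mathcal G_t$ proves the first inequality.

For the second, let $\widetilde T_u=\sum_{j<m}\Lambda_{u+j}$. Since $\Lambda_{u+j}=Z_{u,j}\,\eta_{u+1}\cdots\eta_{u+j}$, inequality (3) gives $\mathbb P(\widetilde T_u\le eV_u\mid\mathcal G_u)\ge5/6$. Hence
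$$\mathbf 1\{V_u\le y\}\le2\,\mathbb P(\widetilde T_u\le ey\mid\mathcal G_u).$$
The same argument now applies with $m$, $\widetilde T_u$, and $ey$ in place of $\xi$, $T_u$, and $y$. ∎

## Appendix D. Proof of Lemma 4

**Step 1: Anti-concentration.** Esseen's inequality [14] provides an absolute constant $C_{\rm E}$ such that, for i.i.d. real variables $Y_i$ and $\lambda\ge1$,

$$\sup_{x\in\mathbb R}\mathbb P\Big(x\le\sum_{i=1}^NY_i\le x+\lambda\Big)\le\frac{C_{\rm E}\,\lambda}{\sqrt{N\,\mathbb E\min\{(Y_1-Y_2)^2,1\}}}.\tag{7}$$

For $Y_i=\log\ell_i$, conditioning on $Y_2$ bounds the right side by $C_{\rm E}\lambda/\sqrt{Nv}$.

This bound remains valid when $\ell_i$ can vanish. Replace each value $-\infty$ by an independent uniform variable on $[0,R]$. The left side can only increase, and the expectation in the denominator is at least $v-2/R$. Now let $R\to\infty$.

Fix an integer $K\ge2$ with $C_{\rm E}\log(512)\sqrt{12/K}\le1/8$. Set $N=Km$ and $\kappa=1/(32eK)$.

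**Step 2: Distant windows.** Write $T_t=T'+T''$, where $T'$ contains the terms with $u<t+N$. If $N\ge\xi$, then $T''=0$. Otherwise $m<n$, so $Nv\ge K/12$. In this case $T''$ is the product of $\ell_{t+1}\cdots\ell_{t+N}$ and a function of the other likelihood ratios. Conditioning on those ratios and using Step 1 gives, in both cases,

$$\mathbb P(y/2\le T''\le256y\mid\mathcal G_t)\le1/8.$$

**Step 3: Conclusion.** Let $E_t$ be the event that $M_u\le16y$ and $V_u\le\kappa y$ for all $t\le u<t+\xi$. Lemma 3 gives
$$\mathbb E[T_t;E_t\mid\mathcal G_t]\le32y,\qquad \mathbb E[T';E_t\mid\mathcal G_t]\le K\cdot2e\kappa y=y/16.$$
By Markov's inequality, the events $E_t\cap\{T_t>256y\}$ and $E_t\cap\{T'\ge y/2\}$ each have conditional probability at most $1/8$. Together with the event in Step 2, they cover $E_t\cap\{T_t\ge y\}$.

On $\{M_t\ge y\}$ we have $\mathbb P(T_t\ge y\mid\mathcal G_t)\ge1/2$, and therefore $\mathbb P(E_t^c\mid\mathcal G_t)\ge1/8$. Applying this at the first $t\in[1,n]$ with $M_t\ge y$ gives

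$$\mathbb P(M^*\ge y)\le8\,\mathbb P\big(M_u>16y\text{ or }V_u>\kappa y\text{ for some }u\in[1,3n]\big).$$

Stationarity and a union bound over three blocks complete the proof. ∎

## Appendix E. Proof of Lemma 5

If $m=1$, then $V_t=U_t$. Let $m\ge2$, and condition throughout on $\eta_1,\dots,\eta_n$.

Set $f_0=1$ and $f_i=\eta_0\eta_{-1}\cdots\eta_{1-i}$, and call $\eta_{1-i}$ the *$i$th factor*. The index $k$ will always have the form $k=\xi-t$ with $1\le t\le n$. For such $k$, define

$$h_k=\frac{y}{e^{a\xi}\eta_1\cdots\eta_t}\in(0,\infty].$$

Since $n+m\le\xi+1$, we have $k\ge m-1$ and $Z_{t,j}=yf_{k-j}/h_k$. We must show that $\mathbb P(H)\le28\,\mathbb P(G)$, where

$$H=\Big\{\exists k:\ \sum_{j<m}f_{k-j}>800h_k\Big\},\qquad G=\big\{\exists k,\ \exists j<m:\ (j+1)f_{k-j}>h_k\big\}.$$

**Step 1: Steep cells.** We use two shifted systems of grids, as in the one-third trick of harmonic analysis. For each power of three $l$ with $3\le l<m$, the first system has grid $l\mathbb Z$ and the second has grid $l\mathbb Z+(l-1)/2$. In each system, the grid for $3l$ is contained in the grid for $l$.

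A *cell* is an interval $[x,x+l]$ between consecutive grid points, with $x\ge0$. It is *steep* if some $k$ satisfies

$$x+l/2<k\le x+l,\qquad l\,f_x^{2/3}f_{x+l}^{1/3}>6h_k.\tag{8}$$

Fix one system. Let $\mathcal H_l$ be generated by the products of the factors over the cells of length $l$ and over the initial incomplete cell. This $\sigma$-field determines which cells of length at least $l$ are steep.

If there is a steep cell, select the leftmost among the longest ones. The event that a given cell $[x,x+l]$ is selected belongs to $\mathcal H_l$. Given $\mathcal H_l$, the products over the three thirds of that cell are exchangeable. With conditional probability at least $1/3$, the first is the largest, and then

$$f_{x+l/3}\ge f_x^{2/3}f_{x+l}^{1/3}.$$

For $k$ as in (8), the integer $j=k-x-l/3$ satisfies $l/6<j<m$. Hence $(j+1)f_{k-j}>h_k$, and $G$ occurs. Summing over the selected cell and the two systems gives

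$$\mathbb P(\text{some cell is steep})\le6\,\mathbb P(G).\tag{9}$$

**Step 2: A pathwise bound.** For $i\ge0$, let $H_i$ be the event that the inequality defining $H$ holds for some $k\in[im,(i+1)m)$. Let $D_i$ be the event that every product of consecutive factors with positive indices in $[(i-1)m,(i+2)m)$ is at least $e^{-2}$. We claim that on $H_i\cap D_i$, either $G$ occurs or some cell is steep.

Suppose that $D_i$ holds, $G$ fails, and no cell is steep. Take $k\in[im,(i+1)m)$ with $h_k<\infty$, and put $\mu=e^2f_k$. Then

$$f_{k-j}\le\mu\le e^2h_k\qquad(0\le j<m).$$

If $\mu=0$, all these terms vanish, so assume $\mu>0$.

For $3\le j<m$, let $l$ be the power of three in $(j/3,j]$. The union of the two grids for $l$ has gaps of at most $(l+1)/2$. It therefore contains a point $x$ with $k-l\le x<k-l/2$. In particular, $0\le k-j\le x$ and $k\le x+l<k+m$. The event $D_i$ and the failure of (8) give

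$$f_{k-j}^{2/3}f_k^{1/3}\le e^2f_x^{2/3}f_{x+l}^{1/3}\le\frac{18e^2h_k}{j}.$$

With $c=18e^{8/3}h_k$, this reads $f_{k-j}\le(c/j)^{3/2}\mu^{-1/2}$. Consequently,

$$\sum_{j<m}f_{k-j}\le3e^2h_k+\int_0^\infty\min\big\{\mu,(c/z)^{3/2}\mu^{-1/2}\big\}\,dz=3e^2h_k+3c<800h_k.$$

Thus $H_i$ fails, which proves the claim. By (9),
$$\mathbb P\Big(\bigcup_i(H_i\cap D_i)\Big)\le7\,\mathbb P(G).$$

**Step 3: Removing the events $D_i$.** By (3), $\mathbb P(D_i)\ge1-3mv\ge1/2$. Harris's inequality [15] states that increasing events of independent real variables are positively correlated.

Condition on the factors with indices below $(i-1)m$. They determine $H_{i'}$ for $i'\le i-2$ and are independent of $D_i$. Both $H_i$ and $D_i$ are increasing in the remaining factors. Hence the event $H_i'=H_i\setminus(H_{i-2}\cup H_{i-4}\cup\cdots)$ satisfies
$$\mathbb P(H_i')\le2\,\mathbb P(H_i'\cap D_i).$$

The events $H_i'$ of each parity are disjoint, and their union over all $i$ is $H$. Summing separately over even and odd $i$ gives

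$$\mathbb P(H)\le4\,\mathbb P\Big(\bigcup_i(H_i\cap D_i)\Big)\le28\,\mathbb P(G).\qquad∎$$

## Appendix F. Proof of Lemma 6

The claim is trivial if $B=0$. Otherwise, Lemma 4 with $y=B$ leaves two cases.

**Case 1: $\mathbb P(M^*>16B)\ge r/48$.** Condition on $\mathcal G_t$ at the first $t\in[1,n]$ with $M_t>16B$. Then $T_t>16B$ with probability at least $1/2$. By Lemma 3, the uncovered part of $T_t$ exceeds $8B$ with probability at most $1/4$. Therefore $\sum_{u=1}^{3n}\Lambda_u\phi_u\ge8B$ with unconditional probability at least $r/192$.

**Case 2: $\mathbb P(V^*>\kappa B)\ge r/48$.** Put $y=\kappa B/800$. By Lemma 5, $\mathbb P(U^*>y)\ge r/1344$.

Call a segment *strong* if it is flagged, ends in $[1,n]$, and has score at least $y$. If $b\ge y$, every flagged segment ending in $[1,n]$ is strong. If $b<y$, every segment ending there with score above $y$ is strong. Either way, a strong segment exists with probability at least $r/1344$.

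Call a segment $[g,t]$ *left-stable* if $\eta_{g-i}\cdots\eta_{g-1}\ge e^{-1}$ for all $1\le i<m$. Call it *right-stable* if $\eta_{t+1}\cdots\eta_{t+i}\ge e^{-1}$ for all $1\le i<m$.

The event that $g$ is the largest left endpoint of a strong segment depends only on times at or after $g$. By (3), that segment is left-stable with conditional probability at least $5/6$. Next, the event that $t$ is the smallest right endpoint of a strong left-stable segment belongs to $\mathcal G_t$. That segment is right-stable with conditional probability at least $5/6$. Thus a strong segment that is stable on both sides exists with probability at least $r/2688$.

Write this segment as $[t-\xi+1+j,t]$. Windows $t,\dots,t+j$ contain it, so they are covered, and each has mass at least $e^{-2}Z_{t,j}$. Their indices lie in $[1,3n]$, and their total mass is at least $e^{-2}y$.

The lemma follows with $c_1=1/2688$ and $c_2=\kappa/(800e^2)$. ∎

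## Appendix G. Proof of Corollary 1

**Part 1.** An infimum is at most a weighted average, so $\mathcal L_{\rm P}(\sigma)\le\mathcal A_\xi(\sigma)$ for rules with finite mean. A rule with infinite mean can be replaced by $\sigma\wedge N$ for large $N$, which lowers neither minimax criterion. Thus $\mathcal P_{\rm P}\le\mathcal P_{\rm A}$.

In view of Theorem 1, only the first inequality remains. Run independent copies of a feasible rule $\sigma$ one after another, and accept each alarm with probability $1/C$. The resulting rule $\sigma'$ has mean $C\,\mathbb E[\sigma]$ and satisfies $\mathbb E[W_{\sigma'}]\ge\mathbb E[W_\sigma]$. By (2), $\mathcal A_\xi(\sigma')\ge\mathcal A_\xi(\sigma)/C$.

**Part 2.** Let $\mathbb E[\sigma]\ge s(C+2)\varepsilon$. By mutual absolute continuity, the essential infimum $a_\gamma$ associated with onset $\gamma$ does not depend on the other episodes.

Suppose that $a_\gamma>p$ throughout a finite interval $[g,g']$. Consider the rule $(\sigma\wedge g'-g+1)^+$, with the first $g-1$ observations serving as randomization. Either its mean is zero or its average success probability exceeds $p$. By Theorem 1,

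$$\sum_{\gamma=g}^{g'}\mathbb P(\sigma\ge\gamma)<C\varepsilon.$$

Now choose onsets with $a_\gamma\le p$ greedily, each at least $\xi+1$ after the previous one. If fewer than $s$ could be chosen, we would have

$$\mathbb E[\sigma]\le sC\varepsilon+(s-1)(\xi+1)<s(C+2)\varepsilon,$$

a contradiction. Hence $\mathcal L_{\rm L}(\sigma)\le sp\le\mathcal L_{\rm L}(\tau^\star)$. ∎

## Appendix H. Proof of Corollary 2

**Step 1: A converse for $s$ episodes.** Let $c\ge1$ satisfy $c\xi/\varepsilon\to0$, and put $\psi=\mathbb P_1(\Lambda_\xi>c)$. We show that

$$\mathcal P_{\rm P}(\varepsilon)\le s\psi+o(1).\tag{10}$$

Choose integers $N$ with $c/N\to0$ and $N\xi/\varepsilon\to0$, and let $D=sN(\xi+1)$. As in Lai [16], every feasible $\sigma$ admits a time $\nu$ with $\mathbb P(\sigma\ge\nu)>0$ and

$$\mathbb P(\sigma\ge\nu+D\mid\sigma\ge\nu)\ge1-2D/\varepsilon.$$

Otherwise, summing a geometric series would give $\mathbb E[\sigma]\le\varepsilon/2$.

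Divide $[\nu,\nu+D)$ into $s$ consecutive groups of $N$ slots, each slot of length $\xi+1$. In each group, independently, place an episode of length $\xi$ at the start of a uniformly chosen slot.

The likelihood ratio of this mixture is at least a product of $s$ averages, each of $N$ independent copies of $\min(\Lambda_\xi,c)$. Under $\mathbb P$, these averages are independent of $\{\sigma\ge\nu\}$. Each has mean at least $1-\psi$ and variance at most $c/N$. By Chebyshev's inequality, some configuration $\theta$ therefore satisfies

$$\mathbb P_\theta(\sigma\ge\nu+D\mid\sigma\ge\nu)\ge(1-\psi)^s-o(1),$$

uniformly in $\sigma$. If $p_1,\dots,p_s$ are its conditional success probabilities, the left side is at most
$$\prod_i(1-p_i)\le\Big(1-\frac1s\sum_ip_i\Big)^s.$$
This proves (10).

**Step 2: Matching the converse.** Both rules have $\mathcal L_Q\ge s\,\mathbb P_1(\Lambda_\xi\ge C\varepsilon)$. For $\tau^\star$ this is (6), and for $\tau^{\rm c}_\varepsilon$ it follows from $W_u\ge\Lambda_u$ for $u\ge\xi$. By passing to subsequences, it suffices to treat three cases.

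- If $\xi$ is bounded, take $c=\sqrt\varepsilon$. Then $\psi\to0$.
- If $\xi\to\infty$ and $\xi\le\sqrt\varepsilon$, take $c=\varepsilon/\xi^{3/2}$. Applying (7) under $\mathbb P_1$ gives $\mathbb P_1(c<\Lambda_\xi<C\varepsilon)=O(\xi^{-1/2}\log\xi)$.
- If $\xi>\sqrt\varepsilon$, Markov's inequality gives $\mathbb P_1(\Lambda_\xi<C\varepsilon)\le\sqrt{C\varepsilon}\,(\mathbb E\sqrt{\ell_1})^\xi$. This tends to zero because $\mathbb E\sqrt{\ell_1}<1$.

The gap tends to zero by (10) in the first two cases, and by $\mathcal P_Q\le s$ in the third. ∎

## Appendix I. Proof of Theorem 2

**Step 1: The factor of two.** Let $R_{\gamma,t}=\sum_{g=\gamma}^t\Lambda_{g,t}$ and $q=\mathbb P_1(\tau_A^{\rm c}\le\xi)$. Let $\sigma$ be feasible with finite mean.

Since $R_{\gamma,\sigma}$ is nonincreasing in $\gamma$, the terms $\Lambda_{\gamma,\sigma}$ of $W_\sigma$ with $R_{\gamma,\sigma}<A$ sum to less than $A$. The remaining terms have total expectation

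$$\sum_\gamma\mathbb P_\gamma^\xi(\gamma\le\sigma<\gamma+\xi,\ R_{\gamma,\sigma}\ge A)\le q\sum_\gamma\mathbb P(\sigma\ge\gamma).$$

Thus $\mathcal A_\xi(\sigma)\le A/\varepsilon+q$. By (2), $\mathcal A_\xi(\tau_A^{\rm c})\ge A/\varepsilon$. Also $\mathcal A_\xi(\tau_A^{\rm c})\ge q$, because $W_t\ge R_{\gamma,t}$ for $\gamma\le t<\gamma+\xi$. This proves the inequality in part 1.

**Step 2: A model for sharpness.** Fix $L>1$, $J\ge2$, and $\beta>0$, and let $\xi\to\infty$. Under $F_1$, let $\ell_1=JL$ (a *jump*) with probability $\beta/\xi$, and $\ell_1=L$ otherwise. The remaining mass of $F_0$ is placed on $\ell_1=0$. Set

$$\pi=\mathbb P(\ell_1>0)=\frac{1-(1-1/J)\beta/\xi}{L},\qquad b_0=\sum_{k=1}^\xi L^k,\qquad A=b_0+1,\qquad\tau=\tau^{\rm c}_A .$$

Draw an onset $\gamma$ from the survival weights of $\tau$, and draw the observations from $\mathbb P^\xi_\gamma(\,\cdot\mid\tau\ge\gamma)$. Since $\{\tau\ge\gamma\}\subset\{\tau\ge\gamma-k\}$, any pattern occupying the last $k$ times before $\gamma$ has at most its nominal probability. Hence, with probability $1-o(1)$, the run of nonzero ratios just before $\gamma$ is shorter than $\sqrt\xi$ and contains no jump.

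On this event, $\tau$ succeeds exactly when the admissible window contains a jump. Therefore $\mathcal A_\xi(\tau)\to1-e^{-\beta}$.

On the same event, $W_t\le J^{N}L^{-\sqrt\xi}\,b_0$ during the first $\xi-2\sqrt\xi$ times of the window, where $N$ is the number of jumps in the window and has mean $\beta$. The remaining times contain a jump with probability $o(1)$. So a successful stop at the time of a jump has probability $o(1)$. By the change of measure in (2),
$$\mathbb E[W_\tau;\ell_\tau=JL]=o(\mathbb E[\tau]).$$
When $\ell_\tau=L$, we have $W_\tau\le L(1+A)$. It follows that

$$\mathbb E[\tau]\le(L+o(1))\,\frac{b_0}{1-e^{-\beta}}.\tag{11}$$

**Step 3: A better rule in this model.** Operate in cycles, each ending when it has produced $\xi$ consecutive nonzero ratios. Stop at the end of a cycle if these ratios include a jump, and otherwise stop with probability $\rho$. Call this rule $\sigma$.

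The mean cycle length is $d=\sum_{k=1}^\xi\pi^{-k}\ge b_0$, and $d/b_0\to e^{\beta(1-1/J)}$. The last $\xi$ ratios of a cycle are i.i.d. with mean $1/\pi$, so $W$ also has mean $d$ at the end of a cycle. These ratios contain no jump with probability $\omega\to e^{-\beta/J}$, and in that case $W=b_0$. Thus

$$\mathbb E[\sigma]=\frac{d}{1-(1-\rho)\omega}\ge\frac{b_0}{\rho+\beta/J+o(1)},$$

$$\mathcal A_\xi(\sigma)=1-\frac{(1-\rho)\omega b_0}{d}\longrightarrow1-(1-\rho)e^{-\beta}.$$

If $0<\rho<(1-e^{-\beta})/L-\beta/J$, then (11) shows that $\mathbb E[\sigma]\ge\mathbb E[\tau]$ for large $\xi$. Taking $J$ large, the ratio $\mathcal A_\xi(\sigma)/\mathcal A_\xi(\tau)$ can therefore be made arbitrarily close to $1+e^{-\beta}/L$. This tends to two as $\beta\downarrow0$ and $L\downarrow1$.

**Step 4: Proof of part 2.** Take $\xi>4eC'$ and $L=1+1/\xi$. Under $F_0$, let $\ell_1$ equal $L$ or $2-L$ with equal probabilities. Let $\varrho$ be the waiting time for $\xi$ consecutive values $L$, and set $\varepsilon=\mathbb E[\varrho]=2^{\xi+1}-2$.

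A boundary above $\sum_{k=1}^\xi L^k$ is never crossed, so its success probability is zero. Any other boundary is crossed by time $\varrho$, so feasibility forces $\tau^{\rm c}_A=\varrho$ almost surely. Considering the onset $\gamma=1$ gives
$$\mathcal L_{\rm P}(\tau^{\rm c}_A)\le(L/2)^\xi<e\,2^{-\xi}.$$

The rule that ignores the data and stops at each time with probability $1/(C'\varepsilon)$ has ARL $C'\varepsilon$ and

$$\mathcal L_{\rm L}\ge\frac{\xi}{2C'\varepsilon}\ge\frac{\xi\,2^{-\xi}}{4C'}>e\,2^{-\xi}.\qquad∎$$

## Appendix J. Proof of Theorem 3

Fix $L>1$ and $0<q<1/L$. Under $F_0$, let $\ell_1=L$ with probability $q$, and $\ell_1=(1-qL)/(1-q)<1$ otherwise. Define $w_1=1$ and $w_\gamma=\mathbf 1\{\ell_{\gamma-1}\ne L\}$ for $\gamma\ge2$.

Let $\sigma$ be feasible. By truncation, we may assume that its mean is finite. Since $w_\gamma$ is determined by the history before $\gamma$, the definition of $\mathcal L_{\rm L}$ and a change of measure give

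$$\mathcal L_{\rm L}(\sigma)\ \mathbb E\sum_{\gamma=1}^{\sigma}w_\gamma\ \le\ \mathbb E\sum_{\gamma=\max(1,\sigma-\xi+1)}^{\sigma}w_\gamma\Lambda_{\gamma,\sigma}.$$

The sum on the left is at least $\sum_{i=1}^\sigma\mathbf 1\{\ell_i\ne L\}$, which has mean $(1-q)\mathbb E[\sigma]$. If $z$ of the last $\min(\xi,\sigma)$ ratios differ from $L$, the sum on the right has at most $z+1$ nonzero terms, each at most $L^{\xi-z}$. Since $(z+1)L^{-z}\le L/(e\log L)$,

$$\mathcal P_{\rm L}(\varepsilon)\le\frac{L^{\xi+1}}{(1-q)\,\varepsilon\,e\log L}.$$

For large $\varepsilon$, wait repeatedly for $\xi$ consecutive values $L$, and accept each such run with the probability that gives ARL $C\varepsilon$. By (2),
$$\mathcal P_{\rm A}(C\varepsilon)\ge\frac1{C\varepsilon}\sum_{k=1}^\xi L^k.$$
The assumed inequality therefore requires

$$C\ge(1-q)(1-L^{-\xi})\,\frac{e\log L}{L-1}.$$

Let $q\downarrow0$ and $\xi\to\infty$, and then let $L\downarrow1$. ∎
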